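\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Online detection of jumps, kinks and higher-order changes:\\ Exact minimax constants and the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotic minimax risk of locating a change point by a stopping time in Gaussian regression on $n$ equispaced points. In the segmented linear model, for which H\"uselitz, Li and Munk found the rates, the minimax quadratic risk is asymptotic to $\bigl(24\log n/(n\delta^2)\bigr)^2$ for jumps and to $\bigl(24\log n/(n\delta^2)\bigr)^{2/3}$ for kinks of size at least $\delta$. No detector attains both: among detectors that are rate optimal for jumps, the best constant for kinks is $56$ instead of $24$. We obtain the corresponding constants for changes of every order, for all power losses, and for polynomial or H\"older smooth pre-change signals. They are attained by a multiscale CUSUM of squared bin sums, which is not given the size or the shape of the change. As its false alarm level varies, this detector forms an asymptotically complete class. It needs a constant number of operations per observation and a constant number of machine words.
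\end{abstract}

\noindent Keywords: Sequential detection, sharp minimax constant, adaptation, segmented polynomial regression, efficient computation.

\medskip
\noindent MSC2020 subject classifications: Primary 62L12, 62C20; secondary 62G08.

\section{Introduction}

A sequential change point procedure reads a stream of observations and decides after each of them whether the mechanism behind the stream has changed. For a switch between two known distributions, the CUSUM rule of \citet{Page54} and the optimality theory of \citet{Lord71} and \citet{Poll85} give precise answers. Less is known in regression, where the curve before the change and the way in which the signal leaves it are both unknown. For long streams, one also wants the work per observation and the storage to stay bounded.

\citet{HLM25} studied segmented linear regression under quadratic loss. Their detector FLOC has constant cost, locates a jump at rate $\log(n)/n$ and locates a kink at rate $(\log(n)/n)^{1/3}$. They proved that these rates are optimal. They did not determine the constants, and they posed the case of piecewise polynomials and of changes in higher derivatives as an open problem. We settle both questions while keeping the cost constant. The answer also shows a conflict that the rates do not reveal: optimality for jumps excludes optimality for kinks.

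\subsection{Model and main results}\label{ss:model}

Write $L=\log n$. We observe
\begin{equation}\label{eq:model}
X_i=g\Bigl(\frac in\Bigr)+q\Bigl(\frac in-\tau\Bigr)\I\Bigl(\frac in>\tau\Bigr)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $\varepsilon_i\sim\mathcal N(0,1)$. The parameter $\theta=(\tau,g,q)$ consists of the change point, the \emph{baseline} $g$ and the \emph{profile} $q$ of the change. For a fixed finite set $\Gamma\subset[0,\infty)$ of orders, the profile belongs to
\[
\cQ=\Bigl\{q(x)=\sum_{\gamma\in\Gamma}c_\gamma x^\gamma:\ c_\gamma\in\mathbb R\Bigr\}.
\]
Order $0$ is a jump, order $1$ is a kink, and fractional orders are allowed. To describe the baseline, fix an integer $d\ge0$ and let $k=k_n$ be an integer with
\begin{equation}\label{eq:k}
n^{2\bar\gamma/(2\bar\gamma+1)}L^6\le k\le n/L,\qquad \bar\gamma=\max\Gamma .
\end{equation}
Let $\cG_n$ consist of all $g:[0,1]\to\mathbb R$ which, on every interval of length at most $3k/n$, are uniformly within $\sqrt{L/k}$ of some polynomial of degree at most $d$. This covers two standard models, both with $\Gamma=\{0,\dots,d\}$.
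\begin{itemize}
\item \emph{Segmented polynomials} of degree $d$ with unrestricted coefficients. Here any $k$ in \eqref{eq:k} works, for instance $k=\lfloor n/L\rfloor$.
\item \emph{Piecewise smooth signals} whose $d$-th derivative is H\"older continuous of exponent $\beta-d\in(0,1]$, with a fixed constant, on each side of $\tau$. Let $m!\,c_m$ be the jump of the $m$-th derivative at $\tau$. Then $g^{(d)}$ is H\"older continuous on all of $[0,1]$. By Taylor's theorem, $g\in\cG_n$ for $k=\lfloor n^{2\beta/(2\beta+1)}\rfloor$ and large $n$.
\end{itemize}

Fix $\delta>0$ and $\delta_0\in(0,1/2)$. The changes of order $\gamma\in\Gamma$ form the class
\[
\Theta^\gamma=\bigl\{(\tau,g,q)\in[\delta_0,1-\delta_0]\times\cG_n\times\cQ:\ |c_\gamma|\ge\delta,\ |c_\eta|<\delta\text{ for }\eta<\gamma\bigr\}.
\]
A \emph{detector} is a random variable $\tilde\tau$ such that $n\tilde\tau\in\{1,\dots,n\}$ is a stopping time for the filtration $\mathcal F_t=\sigma(X_1,\dots,X_t)$. For a fixed $r>0$ its maximal risk is
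\[
R_n^\gamma(\tilde\tau)=\sup_{\theta\in\Theta^\gamma}\E_\theta|\tilde\tau-\tau|^r .
\]
Our lower bounds use a single baseline, so all results remain true when $\cG_n$ is replaced by a nonempty subset. With $\Gamma=\{0,1\}$, linear baselines and $\delta=\delta_0$, the classes $\Theta^0$ and $\Theta^1$ are exactly the jump and kink classes of \citet{HLM25}, and $r=2$ gives their risk.

The results are expressed through
\begin{equation}\label{eq:psi}
\Pi_\gamma=\prod_{\eta\in\Gamma\setminus\{\gamma\}}\Bigl(\frac{\gamma+\eta+1}{\gamma-\eta}\Bigr)^2,
\qquad
\psi_\gamma(a)=\Bigl(\frac{2\,\Pi_\gamma\,\bigl(1+a(2\gamma+1)\bigr)\log n}{n\delta^2}\Bigr)^{1/(2\gamma+1)} .
\end{equation}
We prove the following.
\begin{enumerate}[label=\roman*.]
\item \emph{Exact minimax risk} (Theorem~\ref{t:exact}). For every $\gamma\in\Gamma$,
\[
\inf_{\tilde\tau}R_n^\gamma(\tilde\tau)=(1+o(1))\Bigl(\frac{2(r+1)\Pi_\gamma\log n}{n\delta^2}\Bigr)^{r/(2\gamma+1)} .
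\]
\item \emph{Exact price of adaptation} (Corollary~\ref{c:upper} and Theorem~\ref{t:exact}). A detector with risk at most $n^{-a+o(1)}$ on one of the classes has risk at least $(1-o(1))\psi_\gamma(a)^r$ on $\Theta^\gamma$. This bound is attained simultaneously for all $\gamma$ with $r/(2\gamma+1)\le a$. Table~\ref{tab} lists some values.
\item \emph{Optimality for each profile at constant cost} (Theorem~\ref{t:upper}, Proposition~\ref{p:comp} and Corollary~\ref{c:complete}). The upper bounds are attained by the Multiscale Energy CUSUM (MEC). Given any competitor, MEC with a suitable false alarm level is asymptotically at least as good for every profile in a wide range.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Values of $c$ in the quadratic risk $\bigl(c\log n/(n\delta^2)\bigr)^{2/(2\gamma+1)}$. The third column rewrites the constants in Theorem~1 of \citet{HLM25}, without their additive term $1$. The last column is the optimum among detectors that are rate optimal for jumps. In each model one detector attains all entries of that column.}\label{tab}
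\medskip
\begin{tabular}{llccc}\toprule
Model & Change & FLOC bound & Minimax & Adaptive\\\midrule
Piecewise constant & jump & -- & 6 & 6\\\midrule
Piecewise linear & jump & 1500 & 24 & 24\\
 & kink & 8100 & 24 & 56\\\midrule
Piecewise quadratic & jump & -- & 54 & 54\\
 & kink & -- & 384 & 896\\
 & order two & -- & 216 & 792\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Minimax optimality}
The closest work is \citet{HLM25}. It builds on \citet[Chapter~6]{KK11}, where the rate under quadratic loss is derived for a piecewise constant signal. Most other work constrains the average run length to a false alarm. Under that constraint, asymptotically optimal rules for regression were given by \citet{Yao93} and \citet{YKP99}, for slope changes in several sensors by \citet{CXG18}, and for general non-stationary alternatives by \citet{LTV23}. In the last paper the optimal delay is the time at which the accumulated Kullback--Leibler information reaches the logarithm of the run length. This is proved when the logarithm of the delay is negligible relative to that threshold (their condition (11)). In our setting the delay for a kink is a power of $n$, and its logarithm enters the leading constant. For mean shifts under a bound on the false alarm probability, \citet{YMWR23} and \citet{HV25} give delay bounds of optimal or nearly optimal order.

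Our lower bound uses the classical combination of a pigeonhole argument with a change of measure, as in \citet{Lai98}, \citet{KK11} and \citet{HLM25}. The price of adaptation is analogous to the one found by \citet{Lep90} and \citet{BL96} in pointwise function estimation.

\paragraph{Computational efficiency}
For mean shifts of unknown size, the algorithms of \citet{REFR23} and \citet{Moen25} store a logarithmic number of real values, the former in expectation. The cost of the method of \citet{CWS22} does not grow with time, given a lower bound on the size of the change. From FLOC we take the idea of summing the residuals of a preliminary fit over bins. Several other ingredients of MEC are also known separately: quadratic CUSUM statistics \citep{BN93}, chi-square tests against alternatives of unknown shape \citep{IS03}, and scale-dependent thresholds \citep{DS01}. We show that a suitable combination loses nothing to first order.

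\subsection{Organization and notation}

Section~\ref{s:upper} defines MEC and states its risk bounds and its cost. Section~\ref{s:lower} contains the lower bounds and the exact constants. Proofs are in Section~\ref{s:proofs}, and Section~\ref{s:dis} discusses limitations.

We write $\P_\theta$ and $\E_\theta$ for probability and expectation under \eqref{eq:model}, and $\P_g$ for the law with baseline $g$ and no change. Throughout, $n$ is sufficiently large and $\omega_n\to\infty$ is an arbitrary fixed sequence. The constants $c,C>0$ and the terms $o(\cdot)$ and $\cO(\cdot)$ may depend on $(\omega_n)$ and on fixed quantities such as $\Gamma,d,r,\delta,\delta_0$. They do not depend on $\theta$ unless stated otherwise.

\section{MEC: Statistical theory and computational complexity}\label{s:upper}

\subsection{Risk bounds}

For $q\in\cQ\setminus\{0\}$ and $\alpha\in(0,1]$, define the \emph{energy} $I_q(h)=n\int_0^hq(x)^2\,dx$. The \emph{oracle delay} $h_n(q,\alpha)$ is the solution $h>0$ of
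\begin{equation}\label{eq:oracle}
I_q(h)=2\log\frac1{\alpha h}.
\end{equation}
It exists and is unique, since the left side increases from $0$ and the right side decreases from $\infty$ to $-\infty$. We shall see that it is the best delay compatible with false alarm probability $\alpha$.

The idea behind MEC is to cut the window $(\tau,\tau+h]$ into $W$ bins. If $W\to\infty$, the bin averages retain almost all the energy of $q$, whatever its shape. If also $W\log L=o(L)$, the cost of $W$ degrees of freedom is negligible against the threshold in \eqref{eq:oracle}. This leaves a wide range for $W$, so a sparse grid of bin sizes suffices.

The detector depends only on $n$, $d$, $k$ and a level $\alpha$. We assume that $n^{-a_1}\le\alpha\le n^{-a_0}$ for fixed $0<a_0\le a_1$. The roundings and the lag $j$ in the following definition serve only the implementation.

\emph{Residuals.} Let $\tilde X_i=\lfloor nX_i\rfloor/n$. The $e$-th \emph{epoch} consists of the indices $(e-1)k<i\le ek$. For $i$ in epoch $e\ge3$, let $\hat g_i$ be the value at $i$ of the least squares polynomial of degree at most $d$ fitted to the rounded data of epoch $e-2$. Put $S_t=\sum_{2k<i\le t}(\tilde X_i-\hat g_i)$.

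\emph{Bins.} Let $B$ be the largest power of $4$ not exceeding $\sqrt L$, and let $K=\lceil L\rceil$. The bin sizes are $N_j=B^j$ for $0\le j\le J$, where $J$ is maximal with $N_J\le k/L^4$. The $l$-th bin of scale $j$ is $(t_{j,l-1},t_{j,l}]$, where $t_{j,l}=2k+lN_j\le n$. Its rounded standardized sum is
\begin{subequations}
\begin{equation}\label{eq:Z}
Z_{j,l}=\frac{U_{j,l}-U_{j,l-1}}K,\qquad U_{j,l}=\bigl\lfloor K S_{t_{j,l}}/\sqrt{N_j}\bigr\rfloor .
\end{equation}

\emph{Stopping rule.} Starting from $V_{j,0}=0$, let
\begin{equation}\label{eq:V}
V_{j,l}=\max\{0,\,V_{j,l-1}+Z_{j,l}^2-\kappa\},\qquad
\kappa=\lceil2\log L\rceil,\qquad
\rho_j=\Bigl\lceil2\log\frac{nL^2}{\alpha N_j}\Bigr\rceil .
\end{equation}
With $\min\emptyset=\infty$, the MEC detector is
\begin{equation}\label{eq:MEC}
\hat\tau_\alpha=\min\{T,n\}/n,\qquad T=\min\{t_{j,l}+j:\ V_{j,l}\ge\rho_j\}.
\end{equation}
\end{subequations}
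As $V_{j,l}$ is $\mathcal F_{t_{j,l}}$-measurable, $n\hat\tau_\alpha$ is a stopping time.

\begin{theorem}\label{t:upper}
Assume the model \eqref{eq:model}. The following bounds hold uniformly in $\tau\in[2k/n,1]$, $g\in\cG_n$, $q\in\cQ\setminus\{0\}$ and $\alpha\in[n^{-a_1},n^{-a_0}]$.
\begin{enumerate}[label=\roman*.]
\item $\P_\theta(\hat\tau_\alpha<\tau)\le C\alpha/L$.
\item $\E_\theta(\hat\tau_\alpha-\tau)_+^r\le(1+o(1))\,h^r$, uniformly in all $h\ge h_n(q,\alpha)$ with $\omega_n\le nh\le k/L^4$.
\end{enumerate}
In particular, $\E_\theta|\hat\tau_\alpha-\tau|^r\le(1+o(1))h^r+o(\alpha)$ for such $h$.
\end{theorem}

The case $\tau=1$ of part i bounds the false alarm probability in the absence of a change. The case $r=1$ shows that the conditional expected delay is at most $(1+o(1))h$. Maximizing the oracle delay over a class gives the next result.

\begin{corollary}\label{c:upper}
Let $a>0$ and $\alpha=n^{-a}$. Then, for every $\gamma\in\Gamma$ and every $\delta>0$,
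\[
R_n^\gamma(\hat\tau_\alpha)\le(1+o(1))\,\psi_\gamma(a)^r+o(n^{-a}).
\]
The last term is negligible if $a\ge r/(2\gamma+1)$.
\end{corollary}

The factor $\Pi_\gamma$ measures how well the other terms of the profile can hide the term of order $\gamma$. In the linear model the least favourable profiles at delay $h$ are $\delta(1-3x/(2h))$ for a jump and $\delta(x-h/2)$ for a kink. Each has a quarter of the energy of the corresponding pure change. By Theorem~\ref{t:upper}, MEC pays this factor only when such masking is present. For instance, with $\alpha=n^{-2}$ its constants for the pure profiles $\delta$ and $\delta x$ are $6$ and $14$, in place of $24$ and $56$.

As with FLOC, the scale that raises the alarm identifies the type of change.

\begin{proposition}\label{p:type}
Fix $q\in\cQ\setminus\{0\}$ and let $\gamma$ be the smallest order with $c_\gamma\ne0$. Let $\hat N$ be the bin size of a scale attaining the minimum $T$ in \eqref{eq:MEC}. Uniformly in $\tau\in[\delta_0,1-\delta_0]$ and $g\in\cG_n$, with probability $1-\cO(\alpha/L)$ we have $T<n$ and
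\[
\frac{\log\hat N}{\log n}=\frac{2\gamma}{2\gamma+1}+\cO\Bigl(\frac{\log L}L\Bigr).
\]
Here the constants may depend on $q$.
\end{proposition}

These three results remain true for independent errors with $\E e^{u\varepsilon_i}\le e^{u^2/2}$ for all real $u$. Indeed, the proofs use only $\P(\xi\ge x)\le e^{-x^2/2}$ for $x\ge0$ and $\E e^{s\xi^2}\le(1-2s)^{-1/2}$ for $0\le s<1/2$, where $\xi$ is a linear combination of the errors with a unit coefficient vector.

\subsection{Computational complexity}

MEC has up to order $L/\log L$ scales. Each of them can be run with $\cO(\log L)$ bits, so that together they take no more space, up to a constant factor, than the time index.

\begin{proposition}\label{p:comp}\leavevmode
\begin{enumerate}[label=\roman*.]
\item Corollary~\ref{c:upper} remains true if only $|\Gamma|$ suitable scales are kept, and these do not depend on $\delta$. The resulting detector stores $\cO(1)$ real numbers and uses $\cO(1)$ operations per observation.
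\item Suppose that $|X_i|\le n^A$ for all $i$ and a fixed $A$. Consider a machine with words of order $\log n$ bits and unit-cost integer arithmetic, shifts and bitwise operations. After a data-independent initialization, the full detector \eqref{eq:MEC} can be computed exactly from the $\tilde X_i$ with $\cO(1)$ words of storage and $\cO(1)$ operations per observation in the worst case.
\end{enumerate}
\end{proposition}

In the segmented linear model, two recursions \eqref{eq:V} therefore suffice for the constants $24$ and $56$.

\section{Lower risk bounds}\label{s:lower}

The basic lower bound applies even to detectors that know $g$ and $q$. Let
\[
\cR_n(\tilde\tau;g,q)=\sup_{\delta_0\le\tau\le1-\delta_0}\E_{(\tau,g,q)}|\tilde\tau-\tau|^r,
\qquad
p_n(\tilde\tau,g)=\P_g(\tilde\tau\le1/2).
\]

\begin{theorem}\label{t:lower}
The following bounds hold uniformly over all detectors $\tilde\tau$, all baselines $g$ and all $q\in\cQ\setminus\{0\}$.
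\begin{enumerate}[label=\roman*.]
\item $\cR_n(\tilde\tau;g,q)\ge(1/2-\delta_0)^r\,p_n(\tilde\tau,g)$.
\item $\cR_n(\tilde\tau;g,q)\ge(1-o(1))\,h_n(q,\alpha)^r$, uniformly in all $\alpha\in(0,1]$ with $\alpha\ge p_n(\tilde\tau,g)$ and $\omega_n/n\le h_n(q,\alpha)\le1/\omega_n$.
\end{enumerate}
\end{theorem}

The probability $p_n$ does not depend on $q$. A small risk for one profile forces $p_n$ to be small, and this delays the detection of every other profile. The next theorem makes this precise.

\begin{theorem}\label{t:exact}
Assume the model \eqref{eq:model}, and let $\gamma\in\Gamma$.
\begin{enumerate}[label=\roman*.]
\item The minimax risk satisfies
\[
\lim_{n\to\infty}\Bigl(\frac n{\log n}\Bigr)^{r/(2\gamma+1)}\inf_{\tilde\tau}R_n^\gamma(\tilde\tau)
=\Bigl(\frac{2(r+1)\Pi_\gamma}{\delta^2}\Bigr)^{r/(2\gamma+1)},
\]
and MEC with $\alpha=n^{-r/(2\gamma+1)}$ attains this limit.
\item Let $a>0$. If detectors $\tilde\tau_n$ satisfy $R_n^\eta(\tilde\tau_n)\le n^{-a+o(1)}$ for some $\eta\in\Gamma$, then
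\[
R_n^\gamma(\tilde\tau_n)\ge(1-o(1))\,\psi_\gamma(a)^r .
\]
The same holds along subsequences.
\end{enumerate}
\end{theorem}

Consider the linear model with $r=2$, and let $2/3\le a\le2$. By Corollary~\ref{c:upper} and Theorem~\ref{t:exact}, the smallest kink risk of a detector with jump risk at most $n^{-a+o(1)}$ is
\[
(1+o(1))\Bigl(\frac{8(1+3a)\log n}{n\delta^2}\Bigr)^{2/3}.
\]
At $a=2$ this says that rate optimality for jumps multiplies the kink risk by $(7/3)^{2/3}\approx1.76$. Conversely, a detector that attains the minimax constant for kinks has jump risk at least $n^{-2/3-o(1)}$, far above the optimal $n^{-2+o(1)}$.

In fact, $\alpha$ describes all first-order trade-offs between profiles.

\begin{corollary}\label{c:complete}
Fix $b\in(0,1)$, assume $k\ge n^{1-b}L^5$, and let
\[
\cQ_n=\{q\in\cQ\setminus\{0\}:\ \omega_n/n\le h_n(q,1)\le n^{-b}\}.
\]
For all detectors $\tilde\tau_n$ and baselines $g_n\in\cG_n$ there are levels $\alpha_n\in[n^{-r},n^{-rb/2}]$ such that, uniformly in $q\in\cQ_n$,
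\[
\sup_{g\in\cG_n}\cR_n(\hat\tau_{\alpha_n};g,q)\le(1+o(1))\,\cR_n(\tilde\tau_n;g_n,q).
\]
\end{corollary}

\section{Proofs}\label{s:proofs}

We begin with two lemmas on profiles and two on the statistics $Z_{j,l}$.

\begin{lemma}\label{l:profile}\leavevmode
\begin{enumerate}[label=\roman*.]
\item There is a function $\varphi:(1,\infty)\to(1,\infty)$ with $\varphi(y)\to\infty$ as $y\to\infty$, such that $I_q(yh)\ge\varphi(y)I_q(h)$ for all $q\in\cQ$, $h>0$ and $y>1$.
\item Partition the integers into bins of $N$ consecutive indices, and let $D$ run through the bins contained in $(n\tau,n\tau+nh]$. As $nh/N\to\infty$, uniformly in all other quantities,
\[
\sum_D\Bigl(N^{-1/2}\sum_{i\in D}q(i/n-\tau)\Bigr)^2=(1+o(1))\,I_q(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\mathcal S=\{v\in\cQ:\int_0^1v^2=1\}$ is compact, because $\cQ$ has finite dimension. For $q\neq0$ it contains $v(u)=q(hu)\sqrt{nh/I_q(h)}$. Hence the best constant in part i is $\varphi(y)=\min_{v\in\mathcal S}\int_0^yv^2$. A nonzero element of $\cQ$ is analytic on $(0,\infty)$ and vanishes on no interval, so $\varphi(y)>1$. The function $\varphi$ is nondecreasing, and iteration gives $\varphi(2^m)\ge\varphi(2)^m$. This proves part i.

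For part ii put $W=nh/N$ and $u_i=(i-n\tau)/(nh)$. The sum equals $I_q(h)\,W^{-1}\sum_D\bar v_D^2$, where $\bar v_D$ is the average of $v(u_i)$ over $i\in D$. Attach to $D=\{i,\dots,i+N-1\}$ the interval $[u_i,u_{i+N})$, of length $1/W$. These intervals are disjoint, and their union differs from $[0,1]$ by a set of measure $\cO(1/W)$. Since $\mathcal S$ is uniformly bounded and equicontinuous on $[0,2]$, we get $W^{-1}\sum_D\bar v_D^2\to\int_0^1v^2=1$ uniformly.
\end{proof}

\begin{lemma}\label{l:muntz}
Let $\gamma\in\Gamma$, $a>0$ and $\alpha=n^{-a+o(1)}$. Then
\[
H:=\max\{h_n(q,\alpha):q\in\cQ,\ |c_\gamma|\ge\delta\}=(1+o(1))\,\psi_\gamma(a).
\]
The maximum is attained by a profile with $c_\gamma=\delta$ and $c_\eta=o(1)$ for all $\eta<\gamma$.
\end{lemma}

\begin{proof}
We use the classical distance formula from the proof of M\"untz's theorem \citep[see][]{BE95}. The squared distance in $L^2[0,1]$ from $x^\gamma$ to the span of the other powers is the ratio of the Gram determinants for $\Gamma$ and $\Gamma\setminus\{\gamma\}$. By Cauchy's formula
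\[
\det\Bigl(\frac1{\eta+\eta'+1}\Bigr)_{\eta,\eta'}=\frac{\prod_{\eta<\eta'}(\eta-\eta')^2}{\prod_{\eta,\eta'}(\eta+\eta'+1)},
\]
this ratio is $1/((2\gamma+1)\Pi_\gamma)$. Let $v_\gamma\in\cQ$ be the element of least norm whose coefficient of $x^\gamma$ is $1$. Rescaling gives
\begin{equation}\label{eq:minenergy}
\min_{|c_\gamma|\ge\delta}I_q(h)=\frac{n\delta^2h^{2\gamma+1}}{(2\gamma+1)\Pi_\gamma},
\end{equation}
with minimizer $q_h(x)=\delta h^\gamma v_\gamma(x/h)$. Thus $H$ is the value of $h$ at which \eqref{eq:minenergy} equals $2\log(1/(\alpha h))$, and $H=h_n(q_H,\alpha)$.

Put $\ell=2\bigl(a+1/(2\gamma+1)\bigr)L$. At $h=y\psi_\gamma(a)$ with fixed $y>0$, the expression \eqref{eq:minenergy} equals $y^{2\gamma+1}\ell$, while $2\log(1/(\alpha h))=(1+o(1))\ell$. By monotonicity, $H/\psi_\gamma(a)\to1$. Finally, the coefficient of $x^\eta$ in $q_H$ is $\cO(H^{\gamma-\eta})$.
\end{proof}

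Let $\nu=\lfloor n\tau\rfloor$. With sums over the $l$-th bin of scale $j$, put
\[
m_{j,l}=N_j^{-1/2}\sum_iq(i/n-\tau)\,\I(i>\nu),\qquad \xi_{j,l}=N_j^{-1/2}\sum_i\varepsilon_i .
\]
For each $j$, the variables $\xi_{j,l}$ are independent and standard normal.

\begin{lemma}\label{l:baseline}
There is an event $\cA$ with $\P_\theta(\cA^c)\le2ne^{-cL^2}$ on which
\[
|Z_{j,l}-m_{j,l}-\xi_{j,l}|\le2/L\qquad\text{whenever }t_{j,l}\le\nu+k .
\]
\end{lemma}

\begin{proof}
Let $i\le\min\{n,\nu+k\}$ lie in epoch $e\ge3$. Then $(e-2)k<i-k\le\nu$, so epoch $e-2$ precedes the change. With $p(x)=(1,x,\dots,x^d)^\top$ and $x_i=i/k-(e-3)\in(2,3]$, we have
\[
\hat g_i=\sum_{u=1}^kw_{iu}\tilde X_{(e-3)k+u},\qquad
w_{iu}=\frac1kp(x_i)^\top G_k^{-1}p\Bigl(\frac uk\Bigr),\qquad
G_k=\frac1k\sum_{u=1}^kp\Bigl(\frac uk\Bigr)p\Bigl(\frac uk\Bigr)^{\!\top}.
\]
The matrix $G_k$ converges to the invertible Hilbert matrix, so $|w_{iu}|\le C/k$. The weights reproduce polynomials of degree at most $d$. Applying the definition of $\cG_n$ to the epochs $e-2$, $e-1$ and $e$ gives
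\[
|\hat g_i-g(i/n)-\zeta_i|\le C\sqrt{L/k}+C/n,\qquad \zeta_i=\sum_uw_{iu}\varepsilon_{(e-3)k+u}.
\]
Let $\cA$ be the event that $|\zeta_i|\le L/(2\sqrt k)$ for all these $i$. Since $\sum_uw_{iu}^2\le C/k$, a union bound gives the stated probability. On $\cA$,
\[
\bigl|\tilde X_i-\hat g_i-q(i/n-\tau)\I(i>\nu)-\varepsilon_i\bigr|\le L/\sqrt k .
\]
In a standardized bin sum these errors contribute at most $\sqrt{N_j}\,L/\sqrt k\le1/L$. The rounding in \eqref{eq:Z} contributes at most $1/K\le1/L$.
\end{proof}

\begin{lemma}\label{l:quiet}
There is an event $\cB$ with $\P_\theta(\cB^c)\le C\alpha/L$ on which the following holds for all $j$ and $l$. If $|Z_{j,i}-\xi_{j,i}|\le3/L$ for all $i\le l$, then $V_{j,l}<\rho_j$.
\end{lemma}

\begin{proof}
Put $Y_{j,i}=(1+1/L)\xi_{j,i}^2+1-\kappa$. Let $\cB$ be the event that $\sum_{i=l-w+1}^lY_{j,i}<\rho_j$ for all $j$, $l$ and $1\le w\le l$. If $|Z_{j,i}-\xi_{j,i}|\le3/L$, then
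\[
Z_{j,i}^2-\kappa\le(1+1/L)\xi_{j,i}^2+9(1+L)/L^2-\kappa\le Y_{j,i}.
\]
Since $V_{j,l}=\max_{0\le w\le l}\sum_{i=l-w+1}^l(Z_{j,i}^2-\kappa)$ and $\rho_j>0$, the implication holds on $\cB$.

Let $s=1/2-1/(L+1)$. Then $1-2s(1+1/L)=1/L$, and so
\[
\E e^{sY_{j,i}}\le\sqrt L\,e^{-s(\kappa-1)}\le CL^{-1/2}\le1/2 .
\]
Moreover, $\rho_j=\cO(L)$ implies $e^{-s\rho_j}\le Ce^{-\rho_j/2}\le C\alpha N_j/(nL^2)$. Scale $j$ has at most $n/N_j$ bins, and $J+1\le L$. By Markov's inequality,
\[
\P_\theta(\cB^c)\le\sum_{j=0}^J\frac n{N_j}\,e^{-s\rho_j}\sum_{w\ge1}2^{-w}\le C\alpha/L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\emph{False alarms.} If $t_{j,l}\le\nu$, then $m_{j,i}=0$ for all $i\le l$. By Lemmas~\ref{l:baseline} and~\ref{l:quiet}, on $\cA\cap\cB$ we therefore have $T\ge\nu+1$, and hence $\hat\tau_\alpha\ge\tau$. This proves part i, because $\P_\theta(\cA^c)$ decays faster than every power of $n$.

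\emph{Delay.} Put $\lambda=\log(1/(\alpha h))$. Then $\lambda\ge a_0L$, and $I_q(h)\ge2\lambda$ because $h\ge h_n(q,\alpha)$. Let $j\ge0$ be maximal with $B^j\le nh/L^{1/4}$, and let $j=0$ if there is no such integer. Then $j\le J$, and $W=nh/N_j$ lies between $\min\{\omega_n,L^{1/4}\}$ and $L^{3/4}$. We use only this scale, and only the properties
\begin{equation}\label{eq:W}
W\to\infty,\qquad W\le L^{4/5}.
\end{equation}
We claim that for every fixed $y>1$,
\begin{equation}\label{eq:tail}
\P_\theta\bigl(\hat\tau_\alpha>\tau+yh+j/n\bigr)\le n^{-\chi(y)}+\P_\theta(\cA^c),
\qquad\chi(y)=\frac{a_0}2\bigl(\sqrt{\varphi(y)}-1\bigr)^2 .
\end{equation}

If $\tau+yh\ge1$, the event is empty. Otherwise consider the $w\le yW$ bins of scale $j$ whose indices lie in $(n\tau,n\tau+ynh]$. This interval is contained in $(2k,n]$. Its bins end no later than $\nu+k$, because $ynh\le k$. Collect their values $Z_{j,l}$, $m_{j,l}$ and $\xi_{j,l}$ in vectors $Z,m,\xi\in\mathbb R^w$. By Lemma~\ref{l:profile},
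\[
\|m\|^2=(1+o(1))I_q(yh)\ge(1-o(1))\,2\lambda\varphi(y).
\]
On the event in \eqref{eq:tail}, the recursion \eqref{eq:V} is below $\rho_j$ at the last of these bins. Using $n/N_j=W/h$ and \eqref{eq:W}, we obtain
\[
\|Z\|^2<\rho_j+w\kappa\le2\lambda+2\log(L^2W)+1+yW\kappa=(1+o(1))\,2\lambda .
\]
On $\cA$ we also have
\[
\|Z\|\ge\|m+\xi\|-2\sqrt w/L\ge\|m\|+\zeta-o(1),\qquad\zeta=\langle\xi,m\rangle/\|m\|\sim\mathcal N(0,1).
\]
The last three displays force $\zeta\le-\bigl(\sqrt{\varphi(y)}-1-o(1)\bigr)\sqrt{2\lambda}$. Since $\lambda\ge a_0L$, this has probability at most $n^{-\chi(y)}$, which proves \eqref{eq:tail}.

Now fix $y_1>1$ and choose $y_2>y_1$ with $\chi(y_2)\ge r+1$. Note that $j\le N_j=o(nh)$ and $|\hat\tau_\alpha-\tau|\le1$. Splitting the expectation at $y_1h+j/n$ and $y_2h+j/n$ gives
\[
\E_\theta(\hat\tau_\alpha-\tau)_+^r\le(y_1+o(1))^rh^r+2n^{-\chi(y_1)}(y_2+o(1))^rh^r+2n^{-r-1}.
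\]
The last two terms are $o(h^r)$, as $h\ge1/n$. Since $y_1>1$ was arbitrary, part ii follows. The final statement follows from $\E_\theta(\tau-\hat\tau_\alpha)_+^r\le\P_\theta(\hat\tau_\alpha<\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:upper}]
Let $H$ be as in Lemma~\ref{l:muntz}. Then $nH$ is of exact order $(n^{2\gamma}L)^{1/(2\gamma+1)}$. By \eqref{eq:k}, we have $\sqrt L\le nH\le k/L^4$ and $2k/n\le\delta_0$. Apply Theorem~\ref{t:upper} with $\omega_n=\sqrt L$ and the same value $h=H$ for all $\theta\in\Theta^\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:type}]
Let $h=h_n(q,\alpha)$. Since $q(x)/x^\gamma\to c_\gamma\ne0$ as $x\downarrow0$, equation \eqref{eq:oracle} shows that $h$ is of exact order $(L/n)^{1/(2\gamma+1)}$. Choose $y$ with $\chi(y)\ge a_1+1$. By \eqref{eq:tail}, with probability $1-\cO(\alpha/L)$ the events $\cA$ and $\cB$ occur and $T\le n(\tau+2yh)<n$.

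On $[0,2yh]$ we have $q^2\le Ch^{2\gamma}\le CL/(nh)$. Therefore every bin of any scale $j$ that ends by time $n(\tau+2yh)$ satisfies
\[
|m_{j,l}|\le C\,\frac{\min\{N_j,\,2ynh+1\}}{\sqrt{N_j}}\sqrt{\frac L{nh}}
\le C\Bigl(L\min\Bigl\{\frac{N_j}{nh},\frac{nh}{N_j}\Bigr\}\Bigr)^{1/2}.
\]
If $N_j/(nh)\notin[L^{-4},L^4]$, this is at most $1/L$. By Lemmas~\ref{l:baseline} and~\ref{l:quiet}, such a scale has not crossed its threshold. Hence $L^{-4}\le\hat N/(nh)\le L^4$, and the claim follows by taking logarithms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
For part i, keep for each $\gamma\in\Gamma$ the largest scale with $N_j\le(n^{2\gamma}L)^{1/(2\gamma+1)}/L^{1/4}$. For every fixed $\delta$ it satisfies \eqref{eq:W} with $h=H$, so the delay bound is unchanged. Removing scales cannot create a false alarm. Each remaining scale needs $\cO(1)$ numbers. The baseline needs the $d+1$ moments $\sum_uu^p\tilde X_{(e-1)k+u}$, $0\le p\le d$, of the current epoch and of the two previous ones.

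For part ii we treat the residuals, the storage of the scales and the update schedule in turn.

\emph{Residuals.} The numbers $n\tilde X_i$ are integers of size $n^{\cO(1)}$. By Cramer's rule, the coefficients of all fitted polynomials, written in the local index $u$, have the common denominator $n\det\bigl(\sum_{u\le k}u^{p+p'}\bigr)_{0\le p,p'\le d}$. So do all $\hat g_i$ and $S_t$. This denominator and all numerators are of size $n^{\cO(1)}$, and $\sqrt{N_j}$ is a power of two. Thus $S_t$ can be updated, and $U_{j,l}$ computed from $S_{t_{j,l}}$, exactly with $\cO(1)$ words and operations.

\emph{Storage.} For each scale we store the integers $\rho_j$ and $K^2V_{j,l}$, which are $\cO(L^3)$ until the alarm. We store $U_{0,l}$ in full. For $j\ge1$ we store only $U_{j,l}$ modulo $2K^2+1$.

To see that this suffices, process the $l$-th bin of scale $j$ at time $t_{j,l}+j$. The $B$ bins of scale $j-1$ that compose it have been processed earlier. If the detector has not stopped, each of them satisfies $Z_{j-1,i}^2\le V_{j-1,i}+\kappa<\rho_0+\kappa$. Allowing for rounding,
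\[
|Z_{j,l}|\le\sqrt B\,\bigl(\sqrt{\rho_0+\kappa}+1\bigr)+1=\cO(L^{3/4}).
\]
So $|U_{j,l}-U_{j,l-1}|\le K^2$, and this difference is determined by its residue. Each scale $j\ge1$ thus takes $\cO(\log L)$ bits, and $J\le L/\log B=\cO(L/\log L)$. The resulting $\cO(L)$ bits fit into $\cO(1)$ words, in which any field can be read or written with $\cO(1)$ shifts and masks.

\emph{Schedule.} For $j\le2$ it is enough to retain the last three values of $S_t$. For $j\ge3$, all differences $t_{j,l}-2k$ are multiples of $N_3$, and $N_3>L^{3/2}/64>J$. Keep one copy of $S_t$, renewed whenever $N_3$ divides $t-2k$. At time $t$, the only scale $j\ge3$ that can be due is $j=(t-2k)\bmod N_3$, and the copy is the value that it needs. Hence at most four scales are updated per observation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
The event $\{\tilde\tau\le1/2\}$ belongs to $\mathcal F_{\lfloor n/2\rfloor}$. It therefore has probability $p_n(\tilde\tau,g)$ when $\tau=1-\delta_0$, which proves part i.

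For part ii write $h=h_n(q,\alpha)$ and $\lambda=\log(1/(\alpha h))$. Then $I_q(h)=2\lambda$ and $\lambda\ge\log\omega_n\to\infty$. Fix $y>1$, put $M=\lfloor(1/2-\delta_0)/(2h)\rfloor$, and let
\[
\tau_l=\delta_0+2lh,\qquad E_l=\{|\tilde\tau-\tau_l|\le h/y\},\qquad0\le l<M .
\]
The events $E_l$ are disjoint subsets of $\{\tilde\tau\le1/2\}$. Hence there is an $l$ with $\P_g(E_l)\le\alpha/M\le Ce^{-\lambda}$. Let $\theta=(\tau_l,g,q)$ and $t=\lfloor n(\tau_l+h/y)\rfloor$, so that $E_l\in\mathcal F_t$.

Let $\Lambda$ be the log-likelihood ratio of $\P_\theta$ to $\P_g$ on $\mathcal F_t$. Under $\P_\theta$ it has law $\mathcal N(\sigma^2/2,\sigma^2)$, where, by Lemma~\ref{l:profile} with $N=1$,
\[
\sigma^2=\sum_{n\tau_l<i\le t}q(i/n-\tau_l)^2=(1+o(1))I_q(h/y)\le(1+o(1))\frac{2\lambda}{\varphi(y)} .
\]
Fix $s$ with $1/\varphi(y)<s<1$. A change of measure and Chebyshev's inequality give
\[
\P_\theta(E_l)\le e^{s\lambda}\P_g(E_l)+\P_\theta(\Lambda>s\lambda)\le Ce^{-(1-s)\lambda}+\cO(1/\lambda)=o(1).
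\]
Therefore $\E_\theta|\tilde\tau-\tau_l|^r\ge(1-o(1))(h/y)^r$. Since $y>1$ was arbitrary, part ii follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
We start with part ii. Take any $g\in\cG_n$. Theorem~\ref{t:lower}.i with $q(x)=\delta x^\eta$ gives $p_n(\tilde\tau_n,g)\le n^{-a+o(1)}$. Hence $\alpha=\max\{p_n(\tilde\tau_n,g),n^{-a}\}$ equals $n^{-a+o(1)}$. Let $q$ be the maximizing profile of Lemma~\ref{l:muntz} for this $\alpha$. For large $n$ we have $(\tau,g,q)\in\Theta^\gamma$ for all $\tau\in[\delta_0,1-\delta_0]$. Theorem~\ref{t:lower}.ii with $\omega_n=\sqrt L$ now yields
\[
R_n^\gamma(\tilde\tau_n)\ge\cR_n(\tilde\tau_n;g,q)\ge(1-o(1))H^r=(1-o(1))\psi_\gamma(a)^r .
\]
The argument is the same along a subsequence.

For part i let $a=r/(2\gamma+1)$, so that $1+a(2\gamma+1)=r+1$. Corollary~\ref{c:upper} gives the upper bound. Choose detectors $\tilde\tau_n$ whose risk $R_n^\gamma$ is within $n^{-r-1}$ of the infimum. By the upper bound they satisfy $R_n^\gamma(\tilde\tau_n)\le n^{-a+o(1)}$. Part ii with $\eta=\gamma$ gives the matching lower bound.
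\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:complete}]
Let $p=p_n(\tilde\tau_n,g_n)$, and let $\alpha=\alpha_n$ be the point of $[n^{-r},n^{-rb/2}]$ closest to $p$. For $q\in\cQ_n$ write $h_1=h_n(q,1)$ and $h=h_n(q,\alpha)\ge h_1$. Choose $y$ with $\varphi(y)\ge1+r/b$. Since $\log(1/\alpha)\le rL\le(r/b)\log(1/h_1)$,
\[
I_q(yh_1)\ge2\Bigl(1+\frac rb\Bigr)\log\frac1{h_1}\ge2\log\frac1{\alpha yh_1}.
\]
Thus $\omega_n/n\le h\le yn^{-b}$. Theorems~\ref{t:upper} and~\ref{t:lower} therefore apply to this $h$, with $\min\{\omega_n,L\}$ in place of $\omega_n$. The risk of MEC is at most $(1+o(1))h^r+o(\alpha)$, and the risk of $\tilde\tau_n$ is at least $cp$.

If $p\le n^{-rb/2}$, then $p\le\alpha\le\max\{p,h^r\}$. The risk of $\tilde\tau_n$ is then also at least $(1-o(1))h^r$, and hence at least $c\alpha$. This gives the claim. If $p>n^{-rb/2}$, then $\alpha=n^{-rb/2}<p$ and $h^r=o(\alpha)$, so the risk of MEC is $o(p)$.
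\end{proof}

\section{Discussion}\label{s:dis}

To first order, the online localization of a change in the model \eqref{eq:model} is governed by the single equation \eqref{eq:oracle}. Not knowing the baseline or the profile costs nothing once the false alarm level is fixed. The level itself has to be small compared with the smallest risk that one wants to achieve, and this is the source of the price of adaptation. Under quadratic loss, $\alpha=n^{-2}$ is the natural choice whenever jumps are possible.

The results are asymptotic. Several error terms in the proofs decay only like powers of $1/\log n$, and we have not studied MEC numerically. In finite samples the bin sizes and thresholds should be calibrated by simulation. We have also assumed that the horizon and the noise variance are known, as is the smoothness of a nonparametric baseline. Second-order terms of the minimax risk and exact constants under dependent noise are not addressed here.

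\end{document}
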